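## EXACT RATES OF CONVERGENCE FOR DIRICHLET MIXTURES OF NORMAL DENSITIES

Claude

*Autonomous unpublished manuscript*

We determine the exact worst-case Hellinger rate of the posterior distribution for a Dirichlet mixture of normals with known scale, when the true mixing distribution is sub-Gaussian. If the base measure has a density decaying like $\exp(-|z|^\delta)$, the rate is $(\log n)^\kappa/\sqrt n$ with $\kappa=\max\{1/2,(1+\delta)/4\}$. Thus a base measure with exponential or heavier tails attains the minimax rate, with no logarithmic loss. The usual normal base measure gives $\kappa=3/4$, and then neither the posterior nor its mean is rate optimal. Earlier bounds had $\kappa\ge1$. The main step is a doubling inequality for the prior mass of Hellinger balls, which we derive from the total positivity of the normal kernel.

*Key words and phrases.* Dirichlet mixture, Gauss quadrature, minimax rate, mixture of normals, posterior distribution, total positivity.

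**1. Introduction.** The Dirichlet mixture of normals of Ferguson (1983) and Lo (1984) is the standard prior for an unknown density. With known scale it is also the basic nonparametric Bayes model for compound decision problems; see Ignatiadis and Kankanala (2026). Ghosal and van der Vaart (2001), referred to below as GV, showed that the posterior converges at a rate $(\log n)^\kappa/\sqrt n$ when the true density is itself a normal mixture. For a sub-Gaussian mixing distribution and a normal base measure they obtained $\kappa=3/2$, allowing also a prior on the scale. They suggested that the power of the logarithm could be lowered, for both likelihood and Bayes methods, but regarded this as out of reach.

The frequentist half of the question has since been answered. For sub-Gaussian mixing distributions no estimator beats $\sqrt{\log n/n}$; see Kim (2014), Polyanskiy and Wu (2021) and Kim and Guntuboyina (2022). The maximum likelihood estimator attains this rate [Hundrieser and Manole (2026), Wang and Li (2026)]. Chen and Wu (2026) found the minimax rate for compactly supported mixing distributions.

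On the Bayesian side, Walker, Lijoi and Prünster (2007) reached $\kappa=1$ for a normal base measure, and Scricciolo (2014) treated other kernels and processes. As far as we know, no smaller power has been obtained. These proofs bound the prior mass of a Kullback–Leibler neighborhood from below by $\exp(-C\log^2n)$ at best, and such a bound cannot give $\kappa<1$.

In this article we settle the Bayesian half for location mixtures with known scale. For a base measure with density proportional to $\exp\{-(1+z^2)^{\delta/2}\}$, $\delta>0$, the worst-case rate over a sub-Gaussian class is, up to constants,

$$\frac{(\log n)^\kappa}{\sqrt n},\qquad \kappa=\max\Big\{\frac12,\frac{1+\delta}4\Big\}.$$

The upper bound is Theorem 5.1, and the lower bound for $\delta>1$ is Theorem 6.1. In particular, a Dirichlet process with a Laplace, logistic or Student base measure and any fixed precision is minimax. A normal base measure loses the factor $(\log n)^{1/4}$. Exponential tails form a similar dividing line for spike and slab priors [Johnstone and Silverman (2004), Castillo and van der Vaart (2012)].

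The exponent has a simple explanation. The data fill an interval of length about $\sqrt{\log n}$. We show that the error of any finite mixture can be halved by adding about $\sqrt{\log n}$ atoms. A distant atom costs $(\log n)^{\delta/2}$ in log prior probability. The total cost $(\log n)^{(1+\delta)/2}$ exceeds the effective dimension $\log n$ exactly when $\delta>1$.

For the proof we bound the *ratio* of the prior masses of two concentric balls, as in Theorem 2.4 of Ghosal, Ghosh and van der Vaart (2000). This requires computing both log masses to within $O(\log n)$ when $\delta=1$, uniformly over mixing distributions whose atoms may be arbitrarily small or close together. Our tools are generalized Gauss quadrature [Karlin and Studden (1966)] and the link between total positivity and unitary integrals [Gross and Richards (1989)]. We also use moment matrices, which detect the order of a mixture in Lindsay (1989) and Ma, Wu and Yang (2025). Here they carry a weight adapted to the mixture at hand.

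Section 2 fixes the notation. Section 3 treats approximation by finite mixtures, and Section 4 estimates volumes of sets of finite mixtures. Sections 5 and 6 prove the upper and lower bounds. Section 7 discusses compact support and the limits of the results. Two lemmas on covering and testing are proved in the Appendix.

**2. Notation and preliminaries.** Let $\phi$ be the standard normal density, $\phi_z(x)=\phi(x-z)$ and $p_F=\int\phi_z\,dF(z)$. Measures are finite and positive unless called signed. We write $|F|$ for the total mass and $\#F$ for the number of atoms. For a function $u$, the sum of $u$ over the atoms of $F$, without weights, is $u[F]$. A *part* of a discrete measure is its restriction to some of its atoms. The Hellinger distance is $d(p,q)=\|\sqrt p-\sqrt q\|_2$.

The observations $X_1,\dots,X_n$ are independent with density $p_0=p_{F_0}$ and law $P_0$. For a fixed $c_0>0$, the probability measure $F_0$ belongs to

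$$\mathcal F=\Big\{F:\ \int e^{c_0z^2}\,dF(z)\le2\Big\}.$$

Under the prior $\Pi$, $p=p_F$ and $F$ is a Dirichlet process with finite base measure $\alpha$. The posterior mean of $p$ is $\hat p$. We assume that $\alpha$ has density $\alpha_0e^{-U}$. Here $U$ is locally Lipschitz, vanishes at some point, is nonincreasing to the left of that point and nondecreasing to its right, and

$$|U'(z)|\le C(1+|z|)^{\delta-1}\quad\text{for some }\delta\ge1.\tag{2.1}$$

Laplace, logistic and Student densities satisfy this with $\delta=1$, and normal densities with $\delta=2$. Put

$$L=\log n,\qquad K=L^{(\delta-1)/2},\qquad \varepsilon_n^2=KL/n,$$

and let $\mathcal N(\varepsilon)=\{p:P_0\log(p_0/p)\le\varepsilon^2,\ P_0\log^2(p_0/p)\le\varepsilon^2\}$.

Throughout, $n$ is large. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\alpha$ and $c_0$. We write $x\preceq y$ if $x\le L^Cy$ for such a constant $C$, and $x\approx y$ if $x\preceq y\preceq x$.

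Fix an integer $B\asymp\sqrt L$ such that $\phi(B/2)\le n^{-10}$ and $F_0(|z|>B/2)\le n^{-10}$ for all $F_0\in\mathcal F$. Put $I=[-2B,2B]$.

*2.1. The gamma process.* Let $\Gamma=\sum w\delta_z$, where $(w,z)$ runs through a Poisson process with intensity $w^{-1}e^{-w}dw\,\alpha(dz)$. Then $\Gamma/|\Gamma|$ is the Dirichlet process, and it is independent of the gamma variable $|\Gamma|$. Let $\mathcal C_J$ be the set of measures $\sum_{j\le J}w_j\delta_{z_j}$ with $w_j>0$ and $z_1<\dots<z_J$, equipped with the measure $m=\prod_jw_j^{-1}dw_j\,dz_j$. The Mecke formula [Last and Penrose (2018), Theorem 4.4] states that, for $h\ge0$,

$$\mathrm E\sum_{G}h(G,\Gamma-G)=\alpha_0^J\int_{\mathcal C_J}\mathrm E\,h(G,\Gamma)\,e^{-|G|-U[G]}\,m(dG),\tag{2.2}$$

where the sum is over the parts of $\Gamma$ with $J$ atoms.

*2.2. Weighted norms.* A *weight* is a function $\rho=n^{-1}+p_R$ with $|R|\le3$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to $L_2(dx/\rho)$. All our estimates are uniform in $\rho$. We have

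$$n^{-1}\le\rho\le2,\qquad|(\log\rho)'|\lesssim B,\qquad-1\le(\log\rho)''\lesssim L.\tag{2.3}$$

Indeed, $\rho$ is the normal mixture with mixing measure $R+dz/n$. Hence $(\log\rho)'=\mathrm E(z-x\mid x)$ and $(\log\rho)''=\operatorname{var}(z\mid x)-1$. Now apply Jensen's inequality to $\mathrm E(e^{(z-x)^2/4}\mid x)\lesssim n$.

If a measure of bounded mass lives on $[-B-2,B+2]$, its mixture has integral and norm at most $n^{-5}$ outside $I$. We absorb such terms without comment.

Moment matching [GV, Lemmas 3.1 and A.1] gives the following. If $F$ lives on $[-B,B]$ and $|F|\le2$, there is a measure $G$ carried by the support of $F$ with

$$\#G\lesssim L,\qquad\|p_G-p_F\|\le1/n.\tag{2.4}$$

The next two lemmas are proved in the Appendix. The device of freezing the weight on each of $e^{O(L)}$ classes also appears in Hundrieser and Manole (2026) and Wang and Li (2026).

**LEMMA 2.1.** *Let $r^2\ge L/n$. The measures $F$ with $|F|\le2$ and $d(p_F,p_0)\le r$ can be split into $e^{O(L)}$ classes with the following property. If $F$ and $F^\circ$ are in the same class and $\rho=n^{-1}+p_0+p_{F^\circ}$, then $\|(p_F-p_0)1_I\|\lesssim r$. Moreover, for $p\in\{p_0,p_F\}$ and every function $q$,*

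$$\int_I\min(q^2/p,|q|)\lesssim\|q1_I\|^2+r\|q1_I\|.\tag{2.5}$$

**LEMMA 2.2.** *For $r^2\ge L/n$ there is a test of $p_0$ against $\{p_F:r<d(p_F,p_0)\le2r\}$ with both error probabilities at most $e^{CL-cnr^2}$.*

*2.3. Total positivity.* For a multiset $T=\{t_1,\dots,t_N\}$ put $W_T(z)=\prod(z-t_j)$ and $\Delta(T)=\prod_{i<j}(t_j-t_i)$. Let $\mathcal V_T$ be the span of the $\phi_{t_j}$, with derivatives in $t$ included at repeated points. The multiset $2Y$ contains each point of $Y$ twice. The *discrepancy* $\operatorname{disc}(T,T')$ is the supremum distance between the counting functions of $T$ and $T'$. For discrete measures it refers to their sets of atoms.

For an analytic kernel $k$ put $k[X,T]=\det(k(x_i,t_j))/(\Delta(X)\Delta(T))$. This is extended to multisets by continuity and equals 1 for empty sets. Suppose that all these numbers are positive. We use three classical facts; see Karlin (1968) and Karlin and Studden (1966), Chapters I and II.

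(T1) Subtract from $k(\cdot,t)$ its Hermite interpolant at $X$ from the span of the $k(\cdot,t_j)$. The remainder at $x$ is $W_X(x)W_T(t)k_{X,T}(x,t)$, where
$$k_{X,T}(x,t)=k[X\cup x,T\cup t]/k[X,T].$$
By Sylvester's identity, $k_{X,T}[X',T']=k[X\cup X',T\cup T']/k[X,T]>0$.

(T2) That span is a Chebyshev system of dimension $N$. A nonzero signed measure annihilating it has at least $N$ sign changes. So if two different discrete measures $G,G'$ agree on the system, then $N+1$ of their atoms alternate, and $\operatorname{disc}(G,G')\le\#G+\#G'-N$.

(T3) Let $N=2J$, and let $F$ have compact support with more than $J$ points. Then some $Q\in\mathcal C_J$, with atoms in the convex hull of that support, agrees with $F$ on the system. We call $Q$ the *quadrature* of $F$.

We apply these facts to two kernels, $S(x,t)=\phi(x-t)$ and $E(s,t)=\langle\phi_s,\phi_t\rangle$. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) reads

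$$S[X,T]=c_N\,e^{-\sum(x_i^2+t_i^2)/2}\int\exp\Big(\sum_{i,j}x_it_j|u_{ij}|^2\Big)du,\tag{2.6}$$

where $c_N>0$ and $du$ is Haar measure on the unitary group. The composition formula gives

$$E[T,T']=\frac1{N!}\int\Delta(X)^2S[X,T]\,S[X,T']\prod_i\frac{dx_i}{\rho(x_i)}.\tag{2.7}$$

Thus both kernels have the required positivity. Since $(|u_{ij}|^2)$ is doubly stochastic, (2.6) also yields

$$|\partial_{t_j}\log S+t_j|\le\max_i|x_i|,\qquad\sum_i\partial_{x_i}\log S=\sum_j t_j-\sum_i x_i.\tag{2.8}$$

By (T1), each $\partial_{x_i}\partial_{t_j}\log S$ is positive. By (2.8), their sum over $i$ is one. Hence

$$0<\partial_{x_i}\partial_{t_j}\log S[X,T]\le1.\tag{2.9}$$

**3. Approximation by finite mixtures.** The following theorem improves a given finite mixture at a cost of $O(\sqrt{\log n})$ atoms for each halving of the error. It also controls where the atoms go.

**THEOREM 3.1.** *Let $F$ and $G$ be measures on $[-B,B]$, with infinite and finite support respectively, and let $l\ge1$ be an integer. There are a measure $Q$ on $[-B,B]$ with $\#Q\le\#G+CBl$ and a function $e$ with $\|e\|\le\|p_G-p_F\|$ such that*

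$$|p_Q-p_F|\le\min(2^{-l}|e|,\ p_F/2)\quad\text{on }I.\tag{3.1}$$

*Moreover, for every Lipschitz function $u$ on $[-B,B]$ with minimum zero,*

$$u[Q]\le u[G]+C\operatorname{Lip}(u)\,(\#G+Ll).\tag{3.2}$$

We need two lemmas. The first turns a linear approximation into a positive one.

**LEMMA 3.1.** *Let $Y$ have $J$ points, and let $F$ have compact support with more than $J$ points. Let $Q$ be the quadrature of $F$ for the system $\{z\mapsto\langle\phi_z,g\rangle:g\in\mathcal V_{2Y}\}$. Then $p_F-p_Q\perp\mathcal V_{2Y}$ and $\|p_F-p_Q\|\le\operatorname{dist}(p_F,\mathcal V_{2Y})$.*

**PROOF.** Orthogonality is the definition of $Q$. Let $Z$ be its set of atoms. Subtract from $E(\cdot,s)$ its interpolant at $2Z$ from the system. By (T1), the remainder is $W_Z(z)^2W_Y(s)^2$ times a positive function. Integrating against $F-Q$ gives $\langle p_F-p_Q,\phi_s\rangle\ge0$ for all $s$. Therefore $\langle p_F-p_Q,p_Q\rangle\ge0$, and for $g\in\mathcal V_{2Y}$,

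$$\|p_F-p_Q\|^2\le\langle p_F-p_Q,p_F\rangle=\langle p_F-p_Q,p_F-g\rangle.$$

Apply the Cauchy–Schwarz inequality. $\square$

**LEMMA 3.2.** *Let $F$ be as in Theorem 3.1. Let $Q\in\mathcal C_J$, $J\ge0$, satisfy $p_Q=p_F$ on a set $X$ of $2J$ points. There is a set $X'$ of $O(B)$ points such that every measure $G$ on $[-B,B]$ with $p_G=p_F$ on $X\cup X'$ satisfies $|p_G-p_F|\le|p_Q-p_F|/2$ on $I$.*

**PROOF.** Let $Y$ be the set of atoms of $Q$. Put $k=S_{X,2Y}$ and

$$e_G(x)=\int W_Y(z)^2k(x,z)\,dG(z).$$

By (T1), $p_G-p_Q=W_Xe_G$ whenever $p_G=p_Q$ on $X$. So it suffices to find $X'$, disjoint from $X$, such that $e_G=e_F$ on $X'$ implies $|e_G-e_F|\le e_F/2$ on $I$.

Fix $\zeta$ and let $\tau(x)=\partial_z\log k(x,\zeta)$. By (2.9), $\tau$ is strictly increasing. Positivity of $k[\{x_1,x_2,x_3\},\{\zeta,\zeta,z\}]$ says that $k(x,z)/k(x,\zeta)$ is a convex function of $\tau(x)$. Hence so is $e_G(x)/k(x,\zeta)$.

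The derivative $(\log e_F)'(x)$ is an average of $\partial_x\log k(x,z)$, which is strictly increasing in $z$. It therefore equals $\partial_x\log k(x,\zeta(x))$ for a unique $\zeta(x)\in[-B,B]$, continuous in $x$. By convexity, $e_F/k(\cdot,\zeta(x))$ has a global minimum at $x$. For $x<x'$ this gives

$$\frac{k(x',\zeta(x))}{k(x,\zeta(x))}\le\frac{e_F(x')}{e_F(x)}\le\frac{k(x',\zeta(x'))}{k(x,\zeta(x'))},$$

and so $\zeta(x)\le\zeta(x')$.

Cover $I$ by $O(B)$ intervals $[a,b]$, with endpoints outside $X$, on each of which $x+\zeta(x)$ increases by at most $1/4$. On such an interval use $\zeta=\zeta(a)$. Let $h_G=e_G/k(\cdot,\zeta)$, multiplied by the constant that makes $h_F(a)=1$. By (2.9), $0\le(\log h_F)'\le\zeta(b)-\zeta(a)$. Thus $1\le h_F\le e^{1/64}<1.02$ on $[a,b]$.

Put into $X'$ the points $a$ and $b$, and a point outside $X$ whose $\tau$-value lies in the middle third of $[\tau(a),\tau(b)]$. A convex function of $\tau$ with values in $[1,1.02]$ at these three points lies in $[0.96,1.02]$ on the whole interval. Hence $|h_G-h_F|\le h_F/2$. $\square$

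**PROOF OF THEOREM 3.1.** Minimize $\|p_{G^*}-p_F\|$ over the measures $G^*$ obtained from $G$ by assigning new nonnegative weights and moving each atom within its cell $[i,i+1]$, $i\in\mathbb Z$. Let $Y$ be the set of atoms of a minimizer $G^*$, and let $J=\#G^*$. Then $u[G^*]\le u[G]+\operatorname{Lip}(u)\#G$.

The residual $p_F-p_{G^*}$ is orthogonal to $\phi_y$ for all $y\in Y$, and to $\partial_y\phi_y$ for all noninteger $y\in Y$. Let $Q_0$ be the quadrature in Lemma 3.1 and put $e=p_{Q_0}-p_F$. Then $\|e\|\le\|p_G-p_F\|$. The measures $Q_0$ and $G^*$ agree on a Chebyshev system of dimension at least $2J-2B-1$. By (T2), $\operatorname{disc}(Q_0,G^*)\lesssim B$.

Since $e\perp\mathcal V_{2Y}$, (T2) shows that $e$ vanishes on a set $X_0$ of $2J$ points. For $i=1,\dots,l$, enlarge $X_{i-1}$ to a set $X_i$ of even size by adding $O(B)$ points. Include the sets supplied by Lemma 3.2 for the pairs $(Q_{i-1},X_{i-1})$ and $(0,\varnothing)$. Let $Q_i$ be the quadrature of $F$ for the functions $z\mapsto\phi(x-z)$, $x\in X_i$. Then $Q=Q_l$ satisfies (3.1).

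Finally, $p_Q=p_{Q_0}$ on $X_0$, so $\operatorname{disc}(Q,Q_0)\le\#Q-J\lesssim Bl$. Integration by parts gives $u[Q]-u[G^*]\lesssim B\operatorname{Lip}(u)\operatorname{disc}(Q,G^*)$, which proves (3.2). $\square$

**4. Volume estimates.** Let $Q=\sum v_j\delta_{y_j}\in\mathcal C_J$ have set of atoms $Y$. The vectors $v_j\phi_{y_j}$ and $v_j\partial_y\phi_{y_j}$ span a parallelepiped of volume

$$D(Q)=\Delta(Y)^4E[2Y,2Y]^{1/2}\prod_jv_j^2,\qquad D(0)=1.$$

Define

$$\theta_j(Q)=v_j\operatorname{dist}(\phi_{y_j},\mathcal V_{2(Y\setminus y_j)}),\qquad\theta(Q)=\min_j\theta_j(Q).$$

By Lemma 3.1, some mixture with $J-1$ atoms lies within distance $\theta(Q)$ of $p_Q$. Put $\Omega(Q,\eta)=\{G\in\mathcal C_J:\|p_G-p_Q\|<\eta\}$. Let $\operatorname{vol}_J(\eta)=(\pi\eta^2)^J/J!$ be the volume of a ball of radius $\eta$ in $\mathbb R^{2J}$.

The first theorem shows that the mixtures with $J$ atoms form an almost flat manifold at scales below $\theta(Q)$.

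**THEOREM 4.1.** *There is a constant $C_1$ with the following property. Let $Q\in\mathcal C_J$, $1\le J\lesssim L$, have its atoms in $[-B-1,B+1]$, and let $0<\eta\le L^{-C_1}\theta(Q)$.*

*(a) If $\#G<J$, then $\|p_G-p_Q\|\succeq\theta(Q)$.*

*(b) Every $G=\sum w_j\delta_{z_j}\in\Omega(Q,\eta)$ satisfies*
$$|z_j-y_j|\le\frac1{KL},\qquad w_j\succeq\frac{\theta(Q)}{\sqrt n},\qquad\operatorname{dist}(p_G,\mathcal V_{2Y})\preceq\frac{\eta^2}{\theta(Q)}.$$

*(c) Every $q\in\mathcal V_{2Y}$ with $\|q\|<\eta/2$ is the orthogonal projection of $p_G-p_Q$ for some $G\in\Omega(Q,\eta)$.*

*(d) $m(\Omega(Q,\eta))=e^{O(L)}\operatorname{vol}_J(\eta)/D(Q)$.*

The second theorem compares mixtures that are close but have different numbers of atoms. Put

$$U_1=\min(U,\log B),\qquad U_2=U-U_1.$$

**THEOREM 4.2.** *There is a constant $C_2$ with the following property. Let $Q$ have $O(L)$ atoms in $[-B,B]$ and let $\Lambda>0$. Let $Q'$ maximize $D(Q')\Lambda^{-2\#Q'}$ among the parts of $Q$. Suppose that $J=\#Q'\ge1$, and let $Y$ be the set of atoms of $Q'$. Then $\operatorname{dist}(p_Q,\mathcal V_{2Y})\preceq\Lambda$.*

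*Further, let $G$ have at most $KL^3$ atoms, all in $[-B-1,B+1]$, and let $\|p_G-p_Q\|\le L^{-C_2}\Lambda$. Then $G$ has a part $G'\in\mathcal C_J$ with*

$$\theta(G')>L^{-C_2}\Lambda,\qquad D(G')\ge4^{-\#G}e^{-CL}D(Q'),\qquad U_1[G']\ge U_1[Q']-L.\tag{4.1}$$

For the proofs, let $r_z$ be the component of $\phi_z$ orthogonal to $\mathcal V_T$. By (T1),

$$\langle r_z,r_s\rangle=W_T(z)W_T(s)E_{T,T}(z,s).$$

Put $\omega_T(z)=E_{T,T}(z,z)^{1/2}$. Let $\|f\|_*$ be the least norm of a function $g$ with $f(z)=\langle\phi_z,g\rangle$ for all $z$. Equivalently, it is the best constant in $|\int f\,d\mu|\le\|f\|_*\|p_\mu\|$ over finitely supported signed $\mu$. Thus

$$\operatorname{dist}(\phi_z,\mathcal V_T)=|W_T(z)|\,\omega_T(z)=\max\{|f(z)|:\ f=0\text{ on }T,\ \|f\|_*\le1\},\tag{4.2}$$

where zeros are counted with multiplicity.

**LEMMA 4.1.** *Let $T,T'$ be multisets of $O(L)$ points in $I$.*

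*(a) For equal sizes, $\log E[T,T']$ is $O(B)$-Lipschitz in each point.*

*(b) If $f(y)=0$, then $\|f/(\cdot-y)\|_*\le\|f\|_*$.*

*(c) On $I$, $|\log\omega_T-\log\omega_{T'}|\lesssim\operatorname{disc}(T,T')\log L$.*

**PROOF.** (a) Let $X=(x_1,\dots,x_N)$ have density proportional to the integrand in (2.7). Given the other coordinates, $x_i$ has density proportional to $P(x)^2e^{-x^2}g(x)/\rho(x)$. Here $P$ is a polynomial of degree less than $N$, and $\log g$ is $4B$-Lipschitz by (2.6). Expansion in Legendre polynomials gives

$$P(x)^2\le N^2(2|x|/B)^{2N}\int_{-B}^BP^2,\qquad|x|\ge B.$$

The conditional density is therefore at most

$$2nN^2(2|x|/B)^{2N}e^{-x^2+4B|x|+5B^2}.$$

This is less than $e^{-x^2/2}$ for $|x|\ge CB$. Hence $\mathrm E\max_i x_i^2\lesssim B^2$. Since $\partial_{t_j}\log E[T,T']=\mathrm E\,\partial_{t_j}\log S[X,T]$, the claim follows from (2.8).

(b) By continuity it suffices to consider signed $\mu$ with no atom at $y$. Let $d\nu=d\mu/(z-y)$. Then $(p_\nu/\phi_y)'=p_\mu/\phi_y$. By (2.3), $-\log(\phi_y^2/\rho)$ has second derivative at least one. The measure $\phi_y^2\,dx/\rho$ therefore satisfies the Poincaré inequality with constant one [Brascamp and Lieb (1976)]. Thus $\|p_\nu-c\phi_y\|\le\|p_\mu\|$ for some $c$. Now use $\int f(z)(z-y)^{-1}d\mu=\int f\,d(\nu-c\delta_y)$.

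(c) Suppose first that $T'$ arises from $T$ by replacing points $a_i$ with $b_i$, where $a_1<b_1<a_2<b_2<\cdots$. Then

$$W_{T'}(z)/W_T(z)=1+\sum_ic_i/(z-a_i).$$

The $c_i$ have one sign, so $\sum|c_i|=\sum(b_i-a_i)\le4B$. If $f$ vanishes on $T$, then $fW_{T'}/W_T$ vanishes on $T'$, and by (b) its norm is at most $(1+4B)\|f\|_*$. The same holds with $T$ and $T'$ interchanged. By (4.2), $\omega_T\approx\omega_{T'}$.

Now let $T,T'$ have equal sizes and counting functions $N_T,N_{T'}$. The counting functions $\min(N_T,N_{T'}+k)$ and $\min(N_T+k,N_{T'})$, for $0\le k\le\operatorname{disc}(T,T')$, join $T$ to $T'$ by steps of the above kind. This proves (c) for equal sizes.

It remains to show that $\omega_{T\cup y}(z)\approx\omega_T(z)$. By the case just proved we may take $y=z$. Sylvester's identity and (2.7) give

$$\frac{\omega_{T\cup z}(z)^2}{\omega_T(z)^2}=\partial_z\partial_s\log E[T\cup z,T\cup s]\Big|_{s=z}=\operatorname{var}\xi.$$

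Here $\xi=\partial_z\log S[X,T\cup z]$, and $X$ has the density $\psi$ used in (a) for the pair $(T\cup z,T\cup z)$. By the proof of (a), $\operatorname{var}\xi\lesssim B^2$. With $\partial=\sum_i\partial_{x_i}$, (2.8) and (2.3) give $\partial\xi=1$ and $-\partial^2\log\psi\lesssim L^2$. The Cramér–Rao inequality for translations of $X$ yields $\operatorname{var}\xi\gtrsim L^{-2}$. $\square$

One consequence of (c) is that, for $Q$ with set of atoms $Y$,

$$\frac{D(Q+v\delta_y)}{D(Q)}=v^2W_Y(y)^4\,\omega_{2Y}(y)\,\omega_{2Y\cup y}(y)\approx v^2\operatorname{dist}^2(\phi_y,\mathcal V_{2Y}).\tag{4.3}$$

We next attach a moment matrix to a set $Y=\{y_1,\dots,y_J\}\subset I$, $J\lesssim L$. With $T=2Y$, define

$$\omega(z)=\sum_{s\in I\cap B^{-1}\mathbb Z}\frac{E_{T,T}(z,s)}{\omega_T(s)},\qquad f=W_Y^2\,\omega,\qquad H(\mu)_{ij}=\int\frac{f(z)\,d\mu(z)}{(z-y_i)(z-y_j)}.$$

The function $\omega$ is positive on $\mathbb R$. By Lemma 4.1(a), $\log\omega$ is $O(B)$-Lipschitz on $I$, and $\omega\approx\omega_T$ there. Each summand of $f$ has $\|\cdot\|_*$-norm one, so $\|f\|_*\lesssim L$. By Lemma 4.1(b) and (c), for signed $\mu$ and for $Q$ with set of atoms $Y$,

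$$\|H(\mu)\|_{\rm op}\preceq\|p_\mu\|,\qquad H(Q)\text{ is diagonal},\qquad H(Q)_{jj}\approx\theta_j(Q).\tag{4.4}$$

The matrix $H(G)$ represents the form $\int|P|^2\omega\,dG$ on polynomials of degree less than $J$, in the basis $W_Y(z)/(z-y_j)$. It is singular if $\#G<J$. For $G=\sum w_j\delta_{z_j}\in\mathcal C_J$ with set of atoms $Z$,

$$\det H(G)=\Delta(Y)^2\Delta(Z)^2\prod_jw_j\,\omega(z_j).\tag{4.5}$$

**PROOF OF THEOREM 4.1.** Part (a) follows from (4.4) and the singularity of $H(G)$.

Let $G\in\Omega(Q,\eta)$. For large $C_1$, (4.4) gives $H(Q)/2\le H(G)\le2H(Q)$. Let $H_1(\mu)=H(z\,d\mu)$. Its entries are $y_iH(\mu)_{ij}+\int f(z)(z-y_j)^{-1}d\mu$, so $\|H_1(\mu)\|_{\rm op}\preceq\|p_\mu\|$ as well. The eigenvalues of $H_1(G)$ relative to $H(G)$ are the $z_j$, as one sees in the Lagrange basis at $Z$. The min-max principle gives $|z_j-y_j|\preceq\eta/\theta(Q)$, which is the first claim in (b).

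Since $H(G-w_j\delta_{z_j})$ is singular, $\theta(Q)\preceq w_j\|\phi_{z_j}\|\le w_j\sqrt n$. This is the second claim.

For the third, let $e=\int r_z\,dG(z)$ be the component of $p_G$ orthogonal to $\mathcal V_{2Y}$, and suppose $e\ne0$. Put $\tilde f(z)=f(z)+\langle\phi_z,e\rangle/\|e\|$. Then $\tilde f=W_Y^2\tilde\omega$ with $\tilde\omega\ge\omega$, and $\|\tilde f\|_*\lesssim L$. Let $\tilde H$ be the matrix built from $\tilde f$. The $J+1$ polynomials $W_Y$ and $W_Y(z)/(z-y_j)$ are linearly dependent in $L_2(\tilde\omega\,dG)$, so a Schur complement vanishes:

$$\|e\|\le\int\tilde f\,dG=b^{\mathsf T}\tilde H(G)^{-1}b,\qquad b_j=\int\frac{\tilde f(z)}{z-y_j}\,d(G-Q).$$

Here $|b_j|\preceq\eta$ and $\tilde H(G)\ge H(Q)/2$. This proves (b).

Let $\Psi(G)$ be the projection of $p_G-p_Q$ on $\mathcal V_{2Y}$. By (T2), $\Psi$ is one-to-one on $\mathcal C_J$. Its Jacobian with respect to $m$ is

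$$\Delta(Z)^4\,\frac{E[2Z,2Y]}{E[2Y,2Y]^{1/2}}\prod_jw_j^2.$$

On $\Omega(Q,\eta)$ this equals $e^{O(L)}D(Q)$, by (4.5), (b) and Lemma 4.1(a).

The weights are bounded on $\Omega(Q,\eta)$, so (b) and (4.5) show that this set has compact closure in $\mathcal C_J$. On its boundary $\|\Psi\|\ge\eta/2$, by (b). The image of $\Omega(Q,\eta)$ is open and contains zero, and its intersection with the open ball of radius $\eta/2$ is relatively closed. It therefore contains that ball, which is (c). The image also lies in the ball of radius $\eta$, and (d) follows by a change of variables. $\square$

**PROOF OF THEOREM 4.2.** Compare $Q'$ with the parts obtained by deleting, adding or exchanging one atom. By (4.3), for every atom $v\delta_y$ of $Q-Q'$ and every $j$,

$$\theta_j(Q')\succeq\Lambda,\qquad v\operatorname{dist}(\phi_y,\mathcal V_{2Y})\preceq\Lambda,\qquad v\operatorname{dist}(\phi_y,\mathcal V_{2(Y\setminus y_j)})\preceq\theta_j(Q').$$

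The second relation gives $\operatorname{dist}(p_Q,\mathcal V_{2Y})\preceq\Lambda$. Build $H$ on $Y$. The third relation says that $H(v\delta_y)_{jj}\preceq H(Q')_{jj}$. A nonnegative definite matrix is at most $J$ times its diagonal, so $H(Q')\le H(Q)\preceq H(Q')$. For large $C_2$, (4.4) now gives

$$H(Q')/2\le H(G)\preceq H(Q').$$

Choose the part $G'\in\mathcal C_J$ of $G$ that maximizes $\det H(G')$, and let $Z$ be its set of atoms. Write $H(G)=\sum_ka_ka_k^{\mathsf T}$, with one vector for each atom. By Cramer's rule, every $a_k$ is a combination of the $J$ selected vectors with coefficients in $[-1,1]$. Together with the Cauchy–Binet formula, this gives

$$H(G')\approx H(Q'),\qquad\det H(G')\ge2^{-\#G-J}\det H(Q').\tag{4.6}$$

Some mixture with $J-1$ atoms lies within $\theta(G')$ of $p_{G'}$, and its matrix $H$ is singular. Hence $\theta(G')\succeq\Lambda$, with an exponent that does not depend on $C_2$.

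*Position of the atoms.* For nonreal $\zeta$, Lagrange interpolation gives

$$\sup_{\deg P<J}\frac{|P(\zeta)|^2}{\int|P|^2\omega\,dG'}=|W_Z(\zeta)|^2\sum_j\frac{A_j}{|\zeta-z_j|^2},$$

with positive $A_j$ not depending on $\zeta$. There is a similar formula for $Q'$, and the two suprema are comparable by (4.6).

Put $h=1/(KL)$ and $h'=h/L$. For $\operatorname{Im}\zeta\ge h'/2$, all the distances $|\zeta-z_j|$ and $|\zeta-y_j|$ agree up to powers of $L$. So $R=W_Z/W_Y$ has constant modulus up to powers of $L$ in this half-plane. Since $R(\infty)=1$, we get $|\log|R||\lesssim\log L$ there.

The gradient estimate for harmonic functions gives $|R'/R|\lesssim\log L/\operatorname{Im}\zeta$ for $\operatorname{Im}\zeta\ge h'$. Integrate down from height $L^2$, where $\arg R=O(1)$. For all real $t$,

$$\Big|\sum_j\arg(t+ih'-z_j)-\sum_j\arg(t+ih'-y_j)\Big|\lesssim\log^2L.$$

If $|z-t|\ge h$, then $\arg(t+ih'-z)$ is within $1/L$ of $\pi1\{z>t\}$. Thus, for some integer $N\lesssim\log^2L$,

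$$\#\{j:z_j>t+h\}\le\#\{j:y_j>t-h\}+N,$$

and the same holds with $Y$ and $Z$ interchanged. It follows that $y_{j-N}-2h\le z_j\le y_{j+N}+2h$, where points with indices out of range are infinite. Moving each $z_j$ by at most $2h$ therefore produces a multiset $\tilde Z$ with $\operatorname{disc}(\tilde Z,Y)\le N$.

The function $U_1$ is $O(K)$-Lipschitz on $I$ and has total variation at most $2\log B$. Hence $|U_1[G']-U_1[Q']|\lesssim\log^3L$, which gives the last claim in (4.1).

*Comparison of the volumes.* Put $\Phi(T)=E[T,T]^{1/2}/\prod_{t\in T}\omega(t)$. By (4.5),

$$\frac{D(G')}{D(Q')}=\Big(\frac{\det H(G')}{\det H(Q')}\Big)^2\frac{\Phi(2Z)}{\Phi(2Y)}.$$

By Lemma 4.1(a), $\log\Phi(2Z)-\log\Phi(2\tilde Z)=O(B)$. In view of (4.6), it remains to show that $\log\Phi(2\tilde Z)-\log\Phi(2Y)=O(L)$.

List $2Y$ and $2\tilde Z$ in increasing order as $(t_i)$ and $(t_i')$. The intervals between $t_i$ and $t_i'$ cover almost every point at most $2N$ times. Replace $t_i$ by $t_i'$, one index at a time, and let $T_i$ consist of the other $2J-1$ points at step $i$. This step changes $\log\Phi$ by $g_i(t_i')-g_i(t_i)$, where $g_i=\log(\omega_{T_i}/\omega)$. Since $\operatorname{disc}(T_i,2Y)\le2N+1$, Lemma 4.1(c) gives $|g_i|\le M\lesssim\log^3L$ on $I$.

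By (2.6) and (2.7), $e^{z^2/2}\omega(z)$ and $e^{z^2}\omega_{T_i}(z)^2$ are Laplace transforms of positive measures. So both $u=\log\omega+z^2/2$ and $u+g_i$ are convex. Comparing their derivatives with unit increments gives

$$|g_i'(z)|\le2M+u'(z+1)-u'(z-1).$$

The right side does not depend on $i$. Its integral over $[-B-2,B+2]$ is $O(B\log^3L)$, because $|u'|\lesssim B$. The total change in $\log\Phi$ is therefore $O(B\log^5L)=o(L)$. $\square$

**5. Posterior convergence: Upper bounds.** We now state the main result.

**THEOREM 5.1.** *Under (2.1),*

$$\sup_{F_0\in\mathcal F}\mathrm E_0\int d^2(p,p_0)\,d\Pi(p\mid X_1,\dots,X_n)\lesssim\varepsilon_n^2=\frac{(\log n)^{(1+\delta)/2}}n.$$

*For large $M$, also $\mathrm E_0\Pi(d(p,p_0)>M\varepsilon_n\mid X_1,\dots,X_n)\to0$, uniformly over $\mathcal F$.*

Convexity of $d^2$ gives the same bound for the Bayes estimator.

**COROLLARY 5.1.** *Under (2.1), $\sup_{\mathcal F}\mathrm E_0d^2(\hat p,p_0)\lesssim\varepsilon_n^2$. For $\delta=1$ this is the minimax order $(\log n)/n$.*

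The theorem rests on the following doubling inequality.

**THEOREM 5.2.** *Let $F_0\in\mathcal F$ have infinite support contained in $[-B/2,B/2]$. If $L/n\le\varepsilon^2\le r^2\le KL^3/n$, then*

$$\frac{\Pi(p:d(p,p_0)\le r)}{\Pi(\mathcal N(C\varepsilon))}\le\Big(\frac{2r}\varepsilon\Big)^{CKL}\qquad\text{and}\qquad\Pi(\mathcal N(C\varepsilon))\ge e^{-CKL^2}.\tag{5.1}$$

**PROOF.** Let $a$ be a large constant, and put

$$\lambda=L^{-a}/\sqrt n,\qquad\Lambda=L^a/\sqrt n,\qquad\eta=\varepsilon^2/r.$$

Note that $\eta\approx r\approx n^{-1/2}$. The exponents hidden in $\preceq$ will not depend on $a$.

*Step 1. Reduction to one class.* Let $G(\Gamma)$ be the part of $\Gamma$ formed by its atoms in $[-B,B]$ of weight at least $n^{-4}$. The number of all atoms of weight at least $n^{-4}$ is Poisson with mean $O(L)$. The total mass $\xi$ of the lighter atoms satisfies $\mathrm Ee^{n^4\xi}=O(1)$. So outside an event of probability $e^{CL-KL^3}$, we have $\#G(\Gamma)\le KL^3$ and $\xi\le n^{-2}$.

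If $d(p_F,p_0)\le r$, then $F(|z|>B)\le2\int_{|x|>B}p_F\lesssim r^2$. Also, the event $||\Gamma|-1|\le n^{-2}$ has probability of order $n^{-2}$ and is independent of $\Gamma/|\Gamma|$.

Consider the measures $G$ with at most $KL^3$ atoms, all in $[-B,B]$, such that $|G|\le2$ and $d(p_G,p_0)\le Cr$. Such measures exist by (2.4). Split them by Lemma 2.1. For one class $\mathcal G$,

$$\Pi(d(p,p_0)\le r)\le e^{CL}\big\{\Pr(G(\Gamma)\in\mathcal G)+e^{-KL^3}\big\}.\tag{5.2}$$

Let $u_*=\inf_{\mathcal G}U_2[G]$. Choose $G^\circ\in\mathcal G$ with $U_2[G^\circ]\le u_*+1$, and use the weight $\rho=n^{-1}+p_0+p_{G^\circ}$. Then $\|p_G-p_0\|\lesssim r$ on $\mathcal G$.

*Step 2. Choice of a center.* By (2.4), replace $G^\circ$ with a measure on $O(L)$ of its atoms. This does not increase $U_2[\cdot]$. Apply Theorem 3.1 with $F=F_0$ and an integer $l\asymp\log(2r/\varepsilon)$ such that $2^{-l}r\le\eta$. We obtain $\tilde Q$ with $O(L)$ atoms and

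$$\|p_{\tilde Q}-p_0\|\lesssim\eta,\qquad p_{\tilde Q}\ge p_0/2\ \text{on }I,\qquad U_2[\tilde Q]\le u_*+CKLl.\tag{5.3}$$

As long as the current measure has some $\theta_j<\lambda$, apply Lemma 3.1 to it, with $Y$ consisting of the other atoms. This lowers the number of atoms by one and moves the mixture by less than $\lambda$. By (T2), the new atoms interlace the old ones. Pair each new atom with its old neighbor on the side away from the mode of $\alpha$. This shows that $U_2[\cdot]$ does not increase. We end with a measure $Q$ on $[-B,B]$ such that

$$\theta(Q)\ge\lambda,\qquad\|p_Q-p_{\tilde Q}\|\lesssim L\lambda,\qquad U_2[Q]\le u_*+CKLl.\tag{5.4}$$

Let $Q'$ be as in Theorem 4.2, and put $J=\#Q'$ and $J^+=\#Q$. Since $|Q|=1+o(1)$, some atom has weight of order at least $1/L$. By (4.3), $J\ge1$. We claim that

$$J^+-J\lesssim B\log L.\tag{5.5}$$

Suppose $J<J^+$. Theorem 4.2 and Lemma 3.1 give a mixture with $J$ atoms at distance $\preceq\Lambda$ from $p_Q$. Add to $Q$ a uniform measure of mass $n^{-4}$ on $[-1,1]$, and apply Theorem 3.1 with a large multiple of $\log L$ halvings. For any prescribed $C$, this gives a mixture with $J+O(B\log L)$ atoms within $L^{-C}\lambda$ of $p_Q$. By Theorem 4.1(a), it has at least $J^+$ atoms. This proves (5.5).

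We shall compare both prior masses with

$$\mathcal M=e^{-u_*-U_1[Q']}/D(Q').$$

*Step 3. The large ball.* For large $a$, Theorem 4.2 applies to every $G\in\mathcal G$. Given a discrete measure $G''$, call $G'\in\mathcal C_J$ *admissible* if

- its atoms lie in $[-B,B]$,
- it satisfies (4.1) with $G=G'+G''$, and
- $\|p_{G'+G''}-p_0\|\le Cr$.

On the event $G(\Gamma)\in\mathcal G$, some part $G'$ of $\Gamma$ is admissible for $G''=G(\Gamma-G')$, and $U_2[G']+U_2[G'']\ge u_*$. By (2.2),

$$\Pr(G(\Gamma)\in\mathcal G)\le\alpha_0^J\,e^{-u_*}\,\mathrm E\Big[e^{U_2[G(\Gamma)]}\int e^{-U_1[G']}\,m(dG')\Big],$$

where the integral is over the $G'$ admissible for $G(\Gamma)$.

If $G_1'$ is one such measure, all the others lie in $\Omega(G_1',3Cr)$. By Theorem 4.1(d) and (4.1), the integral is at most

$$e^{CL}\,4^{\#G(\Gamma)}\,e^{-U_1[Q']}\operatorname{vol}_J(r)/D(Q').$$

The exponential formula for Poisson processes gives

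$$\log\mathrm E\big[4^{\#G(\Gamma)}e^{U_2[G(\Gamma)]}\big]\lesssim L\int_{-B}^Be^{-U_1}\,dz\lesssim L,$$

because $e^{-U_1}\le e^{-U}+1/B$. Therefore

$$\Pr(G(\Gamma)\in\mathcal G)\le e^{CL}\,\mathcal M\operatorname{vol}_J(r).\tag{5.6}$$

*Step 4. The small ball.* Let $\eta_0=L^{-C_1}\lambda$ and $\Omega_0=\Omega(Q,\eta_0)$. By the choice of $Q'$, $D(Q)\le D(Q')\Lambda^{2(J^+-J)}$. By (5.5), $L^{C(J^+-J)}=e^{o(L)}$ for every constant $C$. Theorem 4.1(d) thus gives

$$m(\Omega_0)\ge e^{-CL}\operatorname{vol}_J(\eta_0)/D(Q').$$

We enlarge $\Omega_0$ in $2J$ directions. By Theorem 4.2, every $G\in\Omega_0$ splits into parts $G'+G''$ with $G'\in\mathcal C_J$ and $\theta(G')>L^{-C_2}\Lambda$. Let $\Omega_1\subset\mathcal C_{J^+}$ consist of all $\tilde G+G''$ with $\tilde G\in\Omega(G',\eta)$, over all such splittings.

Fix $G''$, and let $G_1'$ occur with it in a splitting. Every other $G'$ occurring with it lies in $\Omega(G_1',2\eta_0)$. By Theorem 4.1(d), this set has measure at most $e^{CL}(\eta_0/\eta)^{2J}m(\Omega(G_1',\eta))$. Integrate over $G''$, and note that a measure in $\mathcal C_{J^+}$ has at most $2^{J^+}$ splittings. This yields

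$$m(\Omega_1)\ge e^{-CL}\operatorname{vol}_J(\eta)/D(Q').\tag{5.7}$$

Let $G_1=\tilde G+G''\in\Omega_1$. By Theorem 4.1(b), its weights exceed $n^{-2}$ and $U[G_1]\le U[Q]+C$. Also $\|p_{G_1}-p_0\|\lesssim\eta$. By (2.5),

$$d^2(p_{G_1},p_0)\lesssim\eta^2+r\eta\lesssim\varepsilon^2.$$

We also need a pointwise lower bound. Let $Z$ be the set of atoms of $G'$, and let $q$ be the projection of $p_{\tilde G}-p_{G'}$ on $\mathcal V_{2Z}$. By Theorem 4.1(c), $2q$ is the projection of $p_{\hat G}-p_{G'}$ for some $\hat G\in\Omega(G',4\eta)$. By Theorem 4.1(b),

$$\big\|p_{\tilde G}-\tfrac12(p_{G'}+p_{\hat G})\big\|\preceq\eta^2/\Lambda.$$

Since $p_{\hat G}\ge0$, (5.3) and (5.4) give

$$p_{G_1}\ge p_0/4-e\ \text{ on }I,\qquad\text{where }\|e\|\preceq\eta^2/\Lambda+\lambda\preceq\lambda.\tag{5.8}$$

Suppose that $\Gamma$ is the sum of some $G_1\in\Omega_1$ and a remainder of mass at most $n^{-4}$. Then $p=p_\Gamma/|\Gamma|$ satisfies $d(p,p_0)\lesssim\varepsilon$, $p\ge p_{G_1}/2$ and $\log(p_0/p)(x)\lesssim L+x^2$.

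On $I\cap\{p<p_0/16\}$ we have $e\ge p_0/8$. By (2.5), this set has $P_0$-probability $\lesssim\|e\|^2+r\|e\|$, which is at most $1/(nL^2)$ for large $a$.

Put $v=\sqrt{p/p_0}-1$. Then $P_0v^2=d^2(p,p_0)$ and $P_0\log(p_0/p)=d^2(p,p_0)+2P_0\{v-\log(1+v)\}$. Both $v-\log(1+v)$ and $\log^2(1+v)$ are $O(v^2)$ for $v\ge-3/4$. The two moments defining $\mathcal N$ are therefore bounded by a multiple of

$$d^2(p,p_0)+P_0\big[\log^2(p_0/p)\,1\{p<p_0/16\}\big]\lesssim\varepsilon^2.$$

Thus $p\in\mathcal N(C\varepsilon)$.

Such a decomposition of $\Gamma$ is unique, and $\Pr(|\Gamma|\le n^{-4})\ge e^{-CL}$. Hence (2.2) and (5.7) give

$$\Pi(\mathcal N(C\varepsilon))\ge e^{-CL-U[Q]}\operatorname{vol}_J(\eta)/D(Q').\tag{5.9}$$

Since $U[Q]\lesssim KBL$ and $D(Q')\le(Cn)^J$, this proves the second inequality in (5.1). In particular, the term $e^{-KL^3}$ in (5.2) is negligible.

By (5.5), $U_1[Q]\le U_1[Q']+L$. Together with (5.4), this shows that the right side of (5.9) is at least $e^{-CKLl}\mathcal M\operatorname{vol}_J(\eta)$. Compare with (5.2) and (5.6), and use $\operatorname{vol}_J(r)/\operatorname{vol}_J(\eta)=(r/\varepsilon)^{4J}$. This proves the first inequality. $\square$

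**PROOF OF THEOREM 5.1.** Every $F_0\in\mathcal F$ is within $O(n^{-10})$ in total variation of a measure allowed in Theorem 5.2. We may therefore assume that this theorem applies. Let $c$ be the constant in Lemma 2.2, and put $\mathcal N=\mathcal N(C\varepsilon_n)$. Since $n\varepsilon_n^2=KL$, the two inequalities in (5.1) give, for large $M$,

$$\Pi(d(p,p_0)\le2r)\le e^{cnr^2/4}\,\Pi(\mathcal N)\qquad\text{for all }r\ge M\varepsilon_n.$$

Let $t\ge M\varepsilon_n$. By Jensen's and Chebyshev's inequalities, as in Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000),

$$\int\prod_i\frac p{p_0}(X_i)\,d\Pi(p)\ge e^{-cnt^2/4}\,\Pi(\mathcal N)$$

outside an event of probability $O(\varepsilon_n^2/(nt^4))$. Apply the tests of Lemma 2.2 with $r=2^jt$, $j\ge0$. On acceptance, Fubini's theorem bounds the expected numerator of the posterior mass of each shell by $e^{CL-3cnr^2/4}\Pi(\mathcal N)$. Summing over $j$,

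$$\mathrm E_0\Pi(d(p,p_0)>t\mid X_1,\dots,X_n)\lesssim e^{-cnt^2/4}+\frac{\varepsilon_n^2}{nt^4}.$$

Taking $t=M\varepsilon_n$ gives the second assertion. Integrating against $2t\,dt$ gives the first. $\square$

**6. Posterior convergence: Lower bounds.** For $\delta=1$ the rate in Theorem 5.1 is minimax and cannot be improved. We now show that it is also exact for $\delta>1$.

**THEOREM 6.1.** *Let (2.1) hold with $\delta>1$, and let $U(z)\gtrsim z^\delta$ for large $z$. There are $c>0$ and $F_n\in\mathcal F$ such that, under $p_0=p_{F_n}$ and with probability tending to one,*

$$\Pi(d(p,p_0)\le c\varepsilon_n\mid X_1,\dots,X_n)\le1/n\qquad\text{and}\qquad d(\hat p,p_0)\ge c\varepsilon_n.\tag{6.1}$$

*There is also a fixed $F_0\in\mathcal F$ for which this holds along a subsequence of sample sizes.*

**REMARK 6.1.** For a normal base measure, the exact worst-case rate of both the posterior and the Bayes estimator is therefore $(\log n)^{3/4}/\sqrt n$.

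The true mixing distribution will contain a long row of small distant atoms. The prior penalizes these so heavily that the posterior omits most of them. The use of small prior mass to obtain lower bounds follows Castillo (2008).

**PROOF OF THEOREM 6.1.** Fix a finitely supported probability measure $F_*$ with $\int e^{c_0z^2}dF_*<2$. Move the origin to its largest atom, whose weight we call $w$. The constants in $\lesssim$ below do not depend on $F_*$ or on the parameters $a,\gamma,N$ to be chosen. The required size of $n$ may depend on all of them.

Let $b=\beta\sqrt L$, where $\beta\le1/4$ and $18c_0\beta^2<1/2$. For a small $a>0$, define $\mu>0$ by $\mu^2b=a\varepsilon_n^2$. Put

$$\nu=\mu\sqrt w\sum_{0\le j\le3b}e^{-j^2/2}\delta_j,\qquad F_n=(1-|\nu|)F_*+\nu.$$

In the original coordinates $\int e^{c_0z^2}d|F_n-F_*|\to0$, so $F_n\in\mathcal F$. Write $p_0=p_{F_n}$ and $p_*=p_{F_*}$. Since $p_*\ge w\phi$,

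$$\chi^2:=\int\frac{(p_0-p_*)^2}{p_*}\le\int\frac{p_\nu^2}{w\phi}=\mu^2\sum_{i,j}e^{-(i-j)^2/2}\lesssim a\varepsilon_n^2.$$

*Where the posterior lies.* By Markov's inequality, $\prod(p_*/p_0)(X_i)\ge e^{-n\chi^2-L}$ with probability at least $1-1/n$. With prior probability at least $n^{-C(F_*)}$, the process $\Gamma$ reproduces the locations and weights of $F_*$ to within $n^{-4}$ and has remaining mass at most $n^{-4}$. In that case $p\ge(1-n^{-3})p_*$ on $[-L,L]$. Since $L=o(n\varepsilon_n^2)$, with probability tending to one,

$$\int\prod_i\frac p{p_0}(X_i)\,d\Pi(p)\ge e^{-Can\varepsilon_n^2}.\tag{6.2}$$

Call a cell $[j,j+1)$ with $b/2\le j\le3b$ *occupied* if its $F$-mass is at least $1/n$. The $\Gamma$-masses of the cells are independent. Each is at least $1/n$ with probability $\lesssim L\,\alpha[j,j+1)\le e^{-cb^\delta}$. Condition on the event $|\Gamma|\ge1$, which is independent of $F$. For fixed $\gamma>0$, we find that more than $\gamma b$ cells are occupied with prior probability at most

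$$C\,2^{3b}e^{-c\gamma b^{1+\delta}}\le e^{-c'\gamma n\varepsilon_n^2}.$$

Take $a$ small compared with $\gamma$. Combine (6.2) with the last bound, and with Lemma 2.2 over dyadic shells. With probability tending to one, the posterior gives mass at least $1-n^{-2}$ to the $F$ such that

$$d(p_F,p_0)\lesssim\mu\sqrt b\quad\text{and at most }\gamma b\text{ cells are occupied.}\tag{6.3}$$

*A separating functional.* Expand

$$A(z)=\prod_{y\in\operatorname{supp}F_*}(1-e^{y-z})^2=\sum_kA_ke^{-kz},\qquad A_0=1.$$

For integers $s\in[b,2b]$ and $i\in\{-1,0,1\}$, define

$$\ell_{s,i}(p)=\frac{e^{-s^2-is}}{\sqrt w}\sum_kA_k\int_0^1e^{-su}\,\frac p\phi(2s+i-k+u)\,du.$$

With $g(t)=\int_0^1e^{tu}du$, we have

$$\ell_{s,i}(p_F)=\frac1{\sqrt w}\int e^{i(z-s)}\,e^{2sz-s^2-z^2/2}A(z)\,g(z-s)\,dF(z)\ge0.\tag{6.4}$$

The function $A$ vanishes on the support of $F_*$, lies in $[0,1]$ on $[0,\infty)$, and tends to one at infinity. Hence

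$$\ell_{s,i}(p_0)=\mu\sum_je^{i(j-s)-(j-s)^2}A(j)\,g(j-s)\asymp\mu.$$

We next show that every density $p$ with $d(p,p_0)\le n^{-1/3}$ satisfies

$$\sum_{s,i}\big(\ell_{s,i}(p)-\ell_{s,i}(p_0)\big)^2\lesssim d^2(p,p_0).\tag{6.5}$$

On $[b,4b+2]$ we have $p_0\le2w\phi$, because $p_*/\phi\to w$ and $p_\nu/\phi\lesssim\mu e^{x^2/4}\to0$ there. Use

$$|p-p_0|\le2\sqrt{p_0}\,|\sqrt p-\sqrt{p_0}|+(\sqrt p-\sqrt{p_0})^2.$$

In the $k$th integral defining $\ell_{s,i}$, the coefficient of $|\sqrt p-\sqrt{p_0}|$ is $\lesssim e^{-ks+(i-k+u)^2/4}$. This is bounded for $k=0$ and tends to zero for $k\ge1$. The coefficient of the square is at most $n^{1/4+o(1)}$. For each $k$, the intervals of integration overlap a bounded number of times. This proves (6.5).

Let $F$ satisfy (6.3), so that $\sum_{s,i}\ell_{s,i}(p_F)^2\lesssim\mu^2b$. Fix a large $N$. For all but $O(N\gamma b)$ values of $s$, the interval $[s-N,s+N]$ meets no occupied cell. It then contributes at most $n^{-7/8+o(1)}=o(\mu)$ to (6.4), and

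$$\ell_{s,0}(p_F)\le e^{-N}\{\ell_{s,1}(p_F)+\ell_{s,-1}(p_F)\}+o(\mu).$$

Put $\ell=\sum_s\ell_{s,0}$. By the Cauchy–Schwarz inequality,

$$\ell(p_F)\lesssim\big(e^{-N}+\sqrt{N\gamma}+o(1)\big)\mu b,\qquad\text{while}\qquad\ell(p_0)\asymp\mu b.$$

Choose $N$ large, then $\gamma$ small, then $a$ small. The posterior then gives mass at least $1-n^{-2}$ to the convex set $\{p:\ell(p)\le\ell(p_0)/2\}$. By (6.5), this set is at Hellinger distance $\gtrsim\mu\sqrt b=\sqrt a\,\varepsilon_n$ from $p_0$. By convexity, $\hat p$ is within $O(1/n)$ of it. This proves (6.1), with $c$ independent of $F_*$.

*A fixed distribution.* Start with $F^{(1)}=\delta_0$ and $n_0=1$. Let $F^{(i+1)}$ be the measure $F_{n_i}$ built from $F_*=F^{(i)}$. Choose $n_i>n_{i-1}$ so large that (6.1) fails with probability at most $1/i$ and

$$\int e^{c_0z^2}\,d|F^{(i+1)}-F^{(i)}|\le2^{-i}n_{i-1}^{-2}.$$

The limit $F_0$ belongs to $\mathcal F$ and is within $n_i^{-2}$ of $F^{(i+1)}$ in total variation. So (6.1) holds for $F_0$ along $(n_i)$, with $c/2$ in place of $c$. $\square$

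**7. Extensions and variations.** The loss in Theorem 6.1 comes from distant atoms. It disappears when $F_0$ has compact support.

**THEOREM 7.1.** *Let (2.1) hold for some $\delta\ge1$, and fix $k_0$. Then the conclusions of Theorem 5.1 hold with $\varepsilon_n^2=(\log n)/n$, uniformly over $F_0$ supported on $[-k_0,k_0]$.*

**PROOF.** These measures belong to $\mathcal F$ for small $c_0$. In Step 2 of the proof of Theorem 5.2, obtain $\tilde Q$ by applying (2.4) to $F_0$. The difference $p_{\tilde Q}-p_0$ can be absorbed in the function $e$ of (5.8). The measure $Q$ remains on $[-k_0,k_0]$, where $U_2=0$ for large $n$. Thus $U_2[Q]\le u_*$, and the exponent $CKL$ in (5.1) becomes $CL$. The proof of Theorem 5.1 then applies with $n\varepsilon_n^2=L$. $\square$

For compact support the minimax squared rate is $\log n/(n\log\log n)$ [Chen and Wu (2026)]. Theorem 7.1 therefore has the right power of the logarithm, but we do not decide whether the posterior gains the factor $\log\log n$.

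Our results concern one dimension and a known scale. The proofs use the total positivity of a single kernel, and they do not cover a prior on the scale or the location-scale mixtures of GV.

## APPENDIX

**PROOF OF LEMMA 2.1.** By (2.3), the functions $\log(p_F+1/n)$ are $O(L)$ in absolute value and $O(B)$-Lipschitz. Classify $F$ by the integer parts of their values at the $O(L)$ points of $I\cap B^{-1}\mathbb Z$. There are $O(L)$ choices for the first value and $O(1)$ for each later one. This gives $e^{O(L)}$ classes.

Within a class, $\rho\asymp p_0+p_F+1/n$ on $I$. The first claim follows from $(p_F-p_0)^2\le2(p_F+p_0)(\sqrt{p_F}-\sqrt{p_0})^2$.

For (2.5), put $h=(\sqrt{p_F}-\sqrt{p_0})^2+1/n$. Then $\rho\lesssim p+h$ on $I$, and $\int_Ih\lesssim r^2$. Where $h\le p$, we have $q^2/p\lesssim q^2/\rho$. On the rest of $I$, $\int\rho\lesssim r^2$, so $\int|q|\lesssim r\|q1_I\|$ by the Cauchy–Schwarz inequality. $\square$

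**PROOF OF LEMMA 2.2.** Merge all sample points outside $I$ into a single point, and let $\bar d$ be the resulting Hellinger distance. Since $P_0(I^c)\lesssim n^{-10}$, every alternative has $\bar d(p_F,p_0)\ge r/2$.

On $I$, each $p_F$ is within $n^{-4}$ of a polynomial of degree $O(L)$. To see this, discard the mass of $F$ outside $[-3B,3B]$ and expand $\phi(x-z)$ in its Taylor series.

Fix a small $\gamma>0$. By a volume argument in this space of polynomials, each class of Lemma 2.1 splits into $e^{O(L)}$ sets on which $\|(p_F-p_{F'})1_I\|\le\gamma r$. We may also require that $(\int_{I^c}p_F)^{1/2}$, which is $O(r)$, varies by at most $\gamma r$ on each set. By (2.5), each set has squared $\bar d$-diameter $O(\gamma r^2)$. For small $\gamma$ its diameter is at most $r/4$.

Each such set of alternatives lies in a Hellinger ball at distance at least $r/4$ from $P_0$. There is a test against this ball with both errors at most $e^{-cnr^2}$ [Le Cam and Birgé; see Ghosal, Ghosh and van der Vaart (2000), Section 7]. Take the maximum of these tests. $\square$

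## REFERENCES

- BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.
- CASTILLO, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* **2** 1281–1299.
- CASTILLO, I. and VAN DER VAART, A. W. (2012). Needles and straw in a haystack: Posterior concentration for possibly sparse sequences. *Ann. Statist.* **40** 2069–2101.
- CHEN, J. and WU, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
- FERGUSON, T. S. (1983). Bayesian density estimation by mixtures of normal distributions. In *Recent Advances in Statistics* 287–302. Academic Press, New York.
- GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.
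- GHOSAL, S. and VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.
- GROSS, K. I. and RICHARDS, D. ST. P. (1989). Total positivity, spherical series, and hypergeometric functions of matrix argument. *J. Approx. Theory* **59** 224–246.
- HARISH-CHANDRA (1957). Differential operators on a semisimple Lie algebra. *Amer. J. Math.* **79** 87–120.
- HUNDRIESER, S. and MANOLE, T. (2026). Preprint, cited as described in Wang and Li (2026).
- IGNATIADIS, N. and KANKANALA, S. (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.
- ITZYKSON, C. and ZUBER, J.-B. (1980). The planar approximation. II. *J. Math. Phys.* **21** 411–421.
- JOHNSTONE, I. M. and SILVERMAN, B. W. (2004). Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* **32** 1594–1649.
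- KARLIN, S. (1968). *Total Positivity*. Stanford Univ. Press.
- KARLIN, S. and STUDDEN, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Wiley, New York.
- KIM, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20** 1802–1818.
- KIM, A. K. H. and GUNTUBOYINA, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Stat.* **16** 1461–1484.
- LAST, G. and PENROSE, M. (2018). *Lectures on the Poisson Process*. Cambridge Univ. Press.
- LINDSAY, B. G. (1989). Moment matrices: Applications in mixtures. *Ann. Statist.* **17** 722–740.
- LO, A. Y. (1984). On a class of Bayesian nonparametric estimates I: Density estimates. *Ann. Statist.* **12** 351–357.
- MA, Y., WU, Y. and YANG, P. (2025). On the best approximation by finite Gaussian mixtures. *IEEE Trans. Inform. Theory* **71**.
- POLYANSKIY, Y. and WU, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
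- SCRICCIOLO, C. (2014). Adaptive Bayesian density estimation in $L^p$-metrics with Pitman–Yor or normalized inverse-Gaussian process kernel mixtures. *Bayesian Anal.* **9** 475–520.
- WALKER, S. G., LIJOI, A. and PRÜNSTER, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *Ann. Statist.* **35** 738–746.
- WANG, X. and LI, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.
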